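# A Facet Proof of the Approximation Guarantee for Label Noise Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhadra and Hein detect noisy labels by maximizing a positive semi-definite quadratic form over sign vectors with a prescribed number of flips in each class. Their main theorem bounds the error of a rank-$r$ Spannogram algorithm in terms of $n(\lambda_{r+1}-\lambda_n)$. We give a short proof for every $r$, with the same constant and without any general position assumption. The Spannogram directions include the facet normals of a polytope in $\mathbb R^r$, and a convex function on a polytope attains its maximum on a facet. Neither spherical coordinates nor hyperplane arrangements are needed. For $r\ge3$ with noise in both classes, the published pseudo-code has to be completed by directions which tie points in the two classes at once. We show by example that the guarantee is false without them.

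*Keywords:* Label Correction, Quadratic Maximization, Spannogram Framework, Facets, Approximation Guarantee

## 1. Introduction

A wrong label in a training set often reveals itself by disagreeing with the labels nearby. Bhadra and Hein [1] turn this observation into a combinatorial problem, called Label Noise Detection (**LND**). They solve it approximately by generating candidates from the $r$ leading eigenvectors of the objective and returning the best one. Their main result [1, Theorem 2] bounds the loss against the optimum.

Most of the work behind that result lies in showing that the candidates suffice. In [1] the low rank problem is rewritten as a double maximization, the auxiliary variable is put into spherical coordinates, and intersections of the resulting surfaces are followed down one dimension at a time. We replace these steps by one: take a facet of the projected feasible set and choose a basis of its direction space. A two-sided spectral estimate then gives the theorem. We use only linear algebra and elementary properties of polytopes.

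The proof also corrects two points in [1]. First, the estimate given there yields only the error $n\lambda_{r+1}$, whereas ours yields the stated $n(\lambda_{r+1}-\lambda_n)$. Second, the text of [1] asks for directions producing all sorted orders, but its pseudo-code lists only ties within a single class. Our proof covers the set described in the text for every $r$. It covers the pseudo-code as printed when $r\le2$ or only one class is noisy. In the remaining case the guarantee fails for the printed pseudo-code (Section 6), and we prove it with the missing ties added.

## 2. Related Work

The Spannogram goes back to the auxiliary angle technique of Karystinos and Liavas [2]. It was developed for sparse PCA [3, 4] and dense subgraphs [5], and the technique has recently been applied to vectors of roots of unity [6]. These analyses partition a space of angles into cells and inspect their corners. Degenerate intersections call for extra care, such as a perturbation argument [4] or a general position assumption [6].

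A second line of work projects the feasible set to a polytope in $\mathbb R^r$ and uses that a convex objective is maximal at a vertex. We take this viewpoint from Onn [7]. To reach the vertices, he determines the edge directions, shows that their zonotope refines the polytope, and invokes an enumeration algorithm for zonotopes. Soltanalian and Mousavi [8] give a version which handles ties, using the chambers of an arrangement; see also [9]. The methods of [7, 8] inspect $O(n^{2r-2})$ chambers. Their candidates are generated differently from those of [1], so a further argument would be needed to obtain its theorem. Working with facets leads to the Spannogram directions immediately.

For one class, our polytope is a $k$-set polytope up to scaling and translation. The correspondence between its faces and hyperplanes through the data points is known [10, 11, 12]. Lemma 1 below is a two-class version of the facet case, and we prove it directly.

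Passing from low rank to full rank by bounding a spectral residual is standard; see [4], [1] and [8, Theorem 7.1]. With the usual truncation $Q_r$ of $Q$ it gives the error $n\lambda_{r+1}$. To gain the term $n\lambda_n$, inequality (17) of [1] bounds the smallest eigenvalue of $Q-Q_r$ below by $\lambda_n$, but that eigenvalue is zero. We instead lower the leading eigenvalues by $\lambda_{r+1}$ before truncating. This rests on the familiar fact, used for example in [3], that a multiple of the identity contributes a constant on a sphere.

**Notation.** The matrix $Q$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_n$. We write $e_i$ for the $i$-th standard basis vector, $\operatorname{conv}$ for the convex hull, and $\mathbf c^\perp$ for the orthogonal complement of $\mathbf c$.

## 3. The Label Noise Detection Problem

Given data $(\mathbf x_i,y_i)$ with $y_i=\pm1$ and a positive semi-definite kernel $K$, put $Q_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)$. A sign vector $\eta$ describes a correction in which the labels with $\eta_i=-1$ are flipped. As in [1, Section 4.2], the expert labels are merged into the first coordinate. This keeps $Q$ positive semi-definite, which is the only property of $Q$ we use. From now on $n$ is the order of the merged matrix.

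The indices $2,\dots,n$ are partitioned into the classes $I_+$ and $I_-$. For integers $0\le\delta_\pm\le|I_\pm|$, the feasible set and the problem are

$$\mathcal E=\{\eta\in\{1,-1\}^n:\ \eta_1=1,\ \ |\{i\in I_y:\eta_i=-1\}|=\delta_y\ \text{ for } y=\pm\},$$

$$\textbf{LND}:\qquad \max_{\eta\in\mathcal E}\ \langle\eta,Q\eta\rangle .$$

Call a class *free* if $0<\delta_y<|I_y|$. Coordinates outside the free classes are constant on $\mathcal E$. Below, $y$ always ranges over the free classes.

## 4. Algorithms

### 4.1. Projection by sorting

For $\mathbf u\in\mathbb R^n$, let $\Pi_{\mathcal E}(\mathbf u)$ be the set of maximizers of $\langle\mathbf u,\eta\rangle$ over $\mathcal E$. These are the feasible points nearest to $\mathbf u$, because $\|\eta\|^2=n$ on $\mathcal E$. Since

$$\langle\mathbf u,\eta\rangle=\sum_iu_i-2\sum_{i:\,\eta_i=-1}u_i ,$$

they are obtained by flipping, in each class, $\delta_y$ indices with the smallest entries of $\mathbf u$. Ties are resolved in all possible ways, as in the candidate count of [1, Section 4.2.1].

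Let $T_y(\mathbf u)$ be the set of $i\in I_y$ for which $u_i$ equals the $\delta_y$-th smallest entry of $\mathbf u$ on $I_y$. Indices with a smaller entry are always flipped, and those with a larger entry never are. Hence:

$$\text{two elements of }\Pi_{\mathcal E}(\mathbf u)\text{ agree outside the sets }T_y(\mathbf u)\text{ and have the same sum on each of them.}\tag{1}$$

### 4.2. The Spannogram and its facets

Fix $1\le r<n$. Let $V=[\sqrt{\lambda_1}\mathbf v_1,\dots,\sqrt{\lambda_r}\mathbf v_r]^T$, with columns $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^r$. A *tie pattern* consists of non-empty sets $J_y\subseteq I_y$, one for each free class, with $\sum_y(|J_y|-1)=r-1$. It defines the system

$$\langle\mathbf a_i-\mathbf a_k,\mathbf c\rangle=0\qquad\text{for all }y\text{ and all }i,k\in J_y, \tag{2}$$

which says that $V^T\mathbf c$ is constant on each $J_y$. This amounts to $r-1$ homogeneous equations in $r$ unknowns, so it has a unit solution.

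> **Algorithm 1** (Rank-$r$ Spannogram)
>
> 1. For each tie pattern, choose any unit solution $\mathbf c$ of (2).
> 2. Put $\mathbf c$ into $\mathcal C_r$ if, for one of the vectors $\mathbf u=\pm V^T\mathbf c$, every $J_y$ with at least two elements is contained in $T_y(\mathbf u)$.
> 3. Form the candidate set $\mathbf S=\bigcup_{\mathbf c\in\mathcal C_r}\big(\Pi_{\mathcal E}(V^T\mathbf c)\cup\Pi_{\mathcal E}(-V^T\mathbf c)\big)$.
> 4. Return a maximizer of $\langle\eta,Q\eta\rangle$ over $\mathbf S$.

We assume that a tie pattern exists, that is, $\sum_y(|I_y|-1)\ge r-1$. Otherwise the free classes contain at most $r$ points in total, and one simply takes $\mathbf S=\mathcal E$.

Consider the polytope

$$P=\operatorname{conv}\{V\eta:\eta\in\mathcal E\}\subset\mathbb R^r .$$

We use three textbook facts about the convex hull of a finite set $X\subset\mathbb R^r$ [13, Chapter 2]. It is the convex hull of its vertices. Each face $F$ equals $\operatorname{conv}(F\cap X)$. If the hull has dimension $r$, then each vertex lies in a facet, that is, a face of dimension $r-1$.

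**Lemma 1.** *If $\eta\in\mathcal E$ and $V\eta$ is a vertex of $P$, then $\eta\in\mathbf S$.*

*Proof.* Suppose that $\dim P=r$. Take a facet $F$ containing $V\eta$, let $\mathbf c$ be its outer unit normal, and put $\mathbf u=V^T\mathbf c$. Since $\langle\mathbf u,\xi\rangle=\langle\mathbf c,V\xi\rangle$,

$$\eta\in\{\xi\in\mathcal E:V\xi\in F\}=\Pi_{\mathcal E}(\mathbf u).$$

It remains to see that the algorithm finds $\mathbf c$ or $-\mathbf c$. As $F$ is a facet, the differences $V(\xi-\xi')$ with $\xi,\xi'\in\Pi_{\mathcal E}(\mathbf u)$ span $\mathbf c^\perp$. Fix $k_y\in T_y(\mathbf u)$ for each $y$. By (1), these differences are linear combinations of the vectors

$$\mathbf a_i-\mathbf a_{k_y},\qquad i\in T_y(\mathbf u)\setminus\{k_y\},$$

which lie in $\mathbf c^\perp$ because $u_i=u_{k_y}$. So $r-1$ of these vectors form a basis of $\mathbf c^\perp$. Their indices, together with the $k_y$, form a tie pattern with $J_y\subseteq T_y(\mathbf u)$ whose only unit solutions are $\pm\mathbf c$. Hence $\Pi_{\mathcal E}(\mathbf u)\subseteq\mathbf S$.

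Suppose now that $\dim P<r$, and fix any $k_y\in I_y$. For $i\in I_y\setminus\{k_y\}$, the vector $2(e_i-e_{k_y})$ is a difference of two feasible points, since the class is free. The vectors $\mathbf a_i-\mathbf a_{k_y}$ therefore span a space of dimension at most $r-1$. Choose $r-1$ indices $i$ whose vectors span it, and form a tie pattern as before. For every solution $\mathbf c$, the vector $\mathbf u=V^T\mathbf c$ is constant on each free class. Thus $T_y(\mathbf u)=I_y$ and $\mathbf S\supseteq\Pi_{\mathcal E}(\mathbf u)=\mathcal E$. $\square$

**Relation to the algorithm of Bhadra and Hein:** For $r=1$, Algorithm 1 uses $\mathbf c=\pm1$, as does [1]. If $r=2$, or if only one class is free, then (2) ties $r$ points of a single class. Steps 1 and 2 are then the null space computation and the test of [1, Algorithm 3]. Only for $r\ge3$ with two free classes are there further patterns, namely those with $|J_+|,|J_-|\ge2$.

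Lemma 1, and with it the theorem below, remains true if feasible candidates are added. Since $\Pi_{\mathcal E}(\mathbf u)$ depends only on the order of the entries of $\mathbf u$, both apply to any set of directions producing all sorted orders. This is the requirement placed on $\mathcal C_r$ in the text of [1, Section 4.2].

## 5. Approximation Guarantees

Write

$$OPT^*=\max_{\eta\in\mathcal E}\langle\eta,Q\eta\rangle,\qquad OPT_r^*=\max_{\eta\in\mathbf S}\langle\eta,Q\eta\rangle .$$

Let $q_1$ be the first row of $Q$. Choose any $\eta_g\in\Pi_{\mathcal E}(q_1)$ and $\eta_\pm\in\Pi_{\mathcal E}(\pm\mathbf v_1)$, and put

$$D=\max\big\{\langle\eta_g,Q\eta_g\rangle,\ \lambda_1\langle\eta_+,\mathbf v_1\rangle^2,\ \lambda_1\langle\eta_-,\mathbf v_1\rangle^2\big\}.$$

The second assertion below is the guarantee stated in [1, Theorem 2].

**Theorem 1.** *For every positive semi-definite $Q$ and every $1\le r<n$,*

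$$OPT_r^*\ \ge\ OPT^*-n(\lambda_{r+1}-\lambda_n).$$

*Consequently, whenever $D>0$,*

$$OPT_r^*\ge(1-\epsilon_r)\,OPT^*\qquad\text{with}\qquad\epsilon_r\le\frac{n(\lambda_{r+1}-\lambda_n)}{D}.$$

*Proof.* Let

$$f(\eta)=\sum_{j=1}^r(\lambda_j-\lambda_{r+1})\langle\mathbf v_j,\eta\rangle^2 .$$

For $\eta\in\mathcal E$ we have $\sum_{j=1}^n\langle\mathbf v_j,\eta\rangle^2=n$, and so

$$\langle\eta,Q\eta\rangle-f(\eta)=\sum_{j=1}^n\min\{\lambda_j,\lambda_{r+1}\}\,\langle\mathbf v_j,\eta\rangle^2\ \in\ [\,n\lambda_n,\ n\lambda_{r+1}\,]. \tag{3}$$

The $j$-th term of $f$ is a non-negative multiple of $(V\eta)_j^2$, and it vanishes if $\lambda_j=0$. Hence $f$ is a convex function of $V\eta$. A convex function on $P$ is maximal at a vertex, so by Lemma 1 some $\hat\eta\in\mathbf S$ maximizes $f$ over $\mathcal E$. Applying (3) to $\hat\eta$ and to an optimal solution $\eta^*$ of **LND** gives

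$$OPT_r^*\ \ge\ f(\hat\eta)+n\lambda_n\ \ge\ f(\eta^*)+n\lambda_n\ \ge\ OPT^*-n(\lambda_{r+1}-\lambda_n).$$

Finally, every $\eta\in\mathcal E$ satisfies $\lambda_1\langle\eta,\mathbf v_1\rangle^2\le\langle\eta,Q\eta\rangle\le OPT^*$. Therefore $D\le OPT^*$, and we may take $\epsilon_r=n(\lambda_{r+1}-\lambda_n)/OPT^*$. $\square$

**Complexity:** Fix $r$ and suppose that the eigenvalues and eigenvectors are given. There are $O(n^r)$ distinct systems (2) if $r\le2$ or only one class is free, and $O(n^{r+1})$ otherwise. The operation count in [1] presumes that no ties occur beyond those imposed by the system. Under the same condition, which Theorem 1 does not need, each system yields $O(1)$ candidates in time $O(n)$ by linear time selection.

The proof shows that the guarantee persists if step 4 ranks the candidates by $f$, at a cost of $O(n)$ each. The guarantee is then attained in time $O(n^{r+2})$, the bound given in [1], even with the additional patterns.

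## 6. An Example

This section is not needed for the proof. It shows that the patterns with $|J_+|,|J_-|\ge2$ cannot be left out, as they are in [1, Algorithm 3]. Take $r=3$, $\delta_+=\delta_-=1$ and the following data.

| Role | Label | Points |
|---|---|---|
| expert | $+1$ | $\mathbf x_1=(0,0,3)$ |
| $I_+$ | $+1$ | $\mathbf x_2=(0,1,2),\ \ \mathbf x_3=(0,-1,2),\ \ \mathbf x_4=(0,0,1)$ |
| $I_-$ | $-1$ | $\mathbf x_5=(1,0,1),\ \ \mathbf x_6=(-1,0,1),\ \ \mathbf x_7=(0,0,2)$ |

Use the kernel $K(\mathbf x,\mathbf x')=\langle\mathbf x,\mathbf x'\rangle$, which is positive semi-definite and is non-negative on these points. Then $Q$ has rank 3, so $\lambda_4=\lambda_7=0$ and the guarantee demands an exact solution.

Flipping $i\in I_+$ and $j\in I_-$ gives the objective value $\|(0,0,4)-2\mathbf x_i+2\mathbf x_j\|^2$. This is 36 for $(i,j)=(4,7)$. It is 20 if exactly one of $i=4$ and $j=7$ holds, and 12 otherwise.

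The vectors $\mathbf u=V^T\mathbf c$ lie in the range of $Q$, so $u_i=y_i\langle\mathbf x_i,\mathbf w\rangle$ for some non-zero $\mathbf w\in\mathbb R^3$. There are two ties of three points within a class.

- If $u_2=u_3=u_4$, then $w_2=w_3=0$. So $(u_5,u_6,u_7)$ is a non-zero multiple of $(1,-1,0)$, and index 7 is never flipped.
- If $u_5=u_6=u_7$, then $w_1=w_3=0$. So $(u_2,u_3,u_4)$ is a non-zero multiple of $(1,-1,0)$, and index 4 is never flipped.

Ties within a single class therefore reach at most 20, while $OPT^*=36$.

## 7. Conclusion

The approximation guarantee for **LND** follows from two observations. Every facet normal of the projected feasible set solves a tie pattern, and on the feasible set the objective differs from a convex function of the projection by a term in $[n\lambda_n,n\lambda_{r+1}]$. The first observation replaces the geometric analysis of the Spannogram and shows which ties to enumerate. The second gives the full constant stated by Bhadra and Hein.

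## References

[1] S. Bhadra, M. Hein, Correction of noisy labels via mutual consistency check, Neurocomputing 160 (2015) 34–52.

[2] G. N. Karystinos, A. P. Liavas, Efficient computation of the binary vector that maximizes a rank-deficient quadratic form, IEEE Transactions on Information Theory 56 (7) (2010) 3581–3593.

[3] M. Asteris, D. S. Papailiopoulos, G. N. Karystinos, The sparse principal component of a constant-rank matrix, IEEE Transactions on Information Theory 60 (4) (2014), arXiv:1312.5891.

[4] D. S. Papailiopoulos, A. G. Dimakis, S. Korokythakis, Sparse PCA through low-rank approximations, in: ICML, 2013, pp. 747–755.

[5] D. S. Papailiopoulos, I. Mitliagkas, A. G. Dimakis, C. Caramanis, Finding dense subgraphs via low-rank bilinear optimization, in: ICML, 2014, pp. 1890–1898.

[6] R. Stevens, F. Liao, B. Su, T. Hadjidimoulas, J. Li, A. Kyrillidis, Exploiting low-rank objective structure in discrete quadratic optimization, arXiv:2602.20376 (2026).

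[7] S. Onn, Convex matroid optimization, SIAM Journal on Discrete Mathematics 17 (2) (2003), arXiv:math/0207136.

[8] M. Soltanalian, A. Mousavi, The rank-collapse principle for quadratic optimization, arXiv:2608.07828 (2026).

[9] S. Han, L. Li, Y. Li, A geometric perspective on polynomially solvable convex maximization, arXiv:2604.27427 (2026).

[10] H. Edelsbrunner, P. Valtr, E. Welzl, Cutting dense point sets in half, Discrete & Computational Geometry 17 (1997) 243–255.

[11] A. Andrzejak, E. Welzl, In between $k$-sets, $j$-facets, and $i$-faces: $(i,j)$-partitions, Discrete & Computational Geometry 29 (1) (2003) 105–131.

[12] D. Schmitt, J.-C. Spehner, $k$-set polytopes and order-$k$ Delaunay diagrams, in: International Symposium on Voronoi Diagrams in Science and Engineering, 2006.

[13] G. M. Ziegler, Lectures on Polytopes, Springer, 1995.
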